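\documentclass[11pt,oneside]{amsart}
\usepackage{geometry}
\usepackage{amssymb}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\p}{\partial}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title[What a dynamic oligopoly maximizes]{What a dynamic oligopoly maximizes:\\ the asymmetric Markov case with HARA payoffs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study $N$ players who extract a common nonrenewable resource over a finite horizon. They share a discount rate, their payoffs have no externalities, and their risk tolerances are affine with a common nonzero slope. For all smooth bequests that rank the terminal risk tolerances strictly, we reduce the regular (smooth, interior) Markov Perfect Nash Equilibrium to $N$ explicit equations in $N$ unknowns. Suppose also that $N$ explicit terminal rents decrease with the stock. Then this equilibrium, when it exists, is in every subgame the unique global maximizer of a linear--quadratic potential minus a cost obtained from the bequests by quadrature. Under positive discounting, affine risk tolerance with a common slope is necessary for the oligopoly to have even one rent that obeys Hotelling's rule. In two isoelastic families we prove existence for every horizon.
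\end{abstract}
\maketitle

\section{Introduction}

Slade \cite{Slade} asked when the Nash equilibrium of an oligopoly can be found by maximizing a single fictitious objective. Her leading example is the static Cournot market with linear demand, where the objective is a quadratic function of the outputs minus the costs. Any profile maximizes some function chosen after the fact. What makes her objective useful is that it is written down from the primitives, before the equilibrium is known.

For differential games, the question has been studied through Hamiltonian potentials \cite{Dragone}, for open loop strategies \cite{Fonseca}, and in approximate form for closed loop strategies \cite{LiZhang}. Rinc\'on-Zapatero \cite{RZ24} posed it for the Markov Perfect Nash Equilibrium (MPNE) of a resource oligopoly. He showed that the symmetric equilibrium solves a monopoly problem with a fictitious \emph{dynamics}. For asymmetric players his construction requires the equilibrium profiles to lie on a curve, which with a finite horizon ties the bequest functions to one another.

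Without such a tie one faces a system of $N$ quasilinear partial differential equations \cite{RZ98,RZ04}. Systems of this kind have an existence theory for data of small variation \cite{BressanShen}. The explicit solutions that we know of come from guessing a functional form, usually linear strategies, or from linearity in the state \cite{ClemhoutWan,Dockner,Boucekkine}.

We solve the system, with $N$ bequest functions as free data, when the players share a discount rate and their risk tolerances are affine with a common slope $k\neq0$. This covers isoelastic, logarithmic and quadratic payoffs. The bequests must rank the terminal risk tolerances strictly, and we consider smooth equilibria that are regular in the sense of Definition \ref{def:regular}.

The solution answers Slade's question. For instance, let $L^i(u)=u^{1-1/k}/(1-1/k)$ with no discounting, and let the bequests be $b_iB(x)$, with distinct $b_i>0$ and any smooth, increasing, strictly concave $B$. Then the regular MPNE at time $t$ and stock $x$ is the unique global maximizer of
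\begin{equation}\label{intro}
xU-\frac{T-t}{2}\Big((1-k)U^2+k\sum_{i}(u^i)^2\Big)-\mathrm{Cost}(u^1,\dots,u^N),\qquad U=\sum_iu^i .
\end{equation}
The cost and its domain are given by an explicit integral of the bequests, and do not depend on $t$, $x$ or $T$. For $k=1/2$, the other terms are exactly Slade's objective for the inverse demand $x-(T-t)U/2$.

Formula \eqref{intro} holds because the oligopoly has $N$ fictitious dynamics, each with its own rent, and each rent obeys Hotelling's rule. Under positive discounting, we show that even one such rent exists only for HARA payoffs with a common slope. This is the class that Wilson \cite{Wilson} singled out for cooperative risk sharing.

Our tools come from integrable systems. The rational function whose critical values give the rents is of dispersionless Toda type \cite{Kodama}. The use of slit maps and Loewner equations is due to Gibbons and Tsarev \cite{GT}, and the implicit form of the solution is Tsarev's generalized hodograph \cite{Tsarev}. The closest mathematical precedents are the solution of the initial value problem for Benney reductions \cite{YuGibbons} (see also \cite{GLR}) and the description of hodograph solutions as critical points \cite{KMM}. Conserved densities that vanish on one side of a Riemann invariant are familiar in conservation laws \cite{Serre}. To our knowledge, three things are new: that the game has this structure, the kernels \eqref{kernel}, and the inequality that makes the critical point a \emph{global} maximum. The outcome is an analogue, for a system, of Hopf's formula for one Hamilton--Jacobi equation \cite{Hopf}.

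Section \ref{sec:game} describes the game. Section \ref{sec:hotelling} characterizes the oligopolies that have a Hotelling rule (Theorem \ref{th:hotelling}). Section \ref{sec:construction} constructs the objective and proves the main results, Theorems \ref{th:general} and \ref{th:max}. Section \ref{sec:applications} contains two existence results and a turnpike property, and Section \ref{sec:conclusion} concludes. The two technical lemmas are proved in Appendix \ref{app}.

\section{Description of the oligopoly game and its Nash system}\label{sec:game}

There are $N\ge2$ players and a horizon $T<\infty$. The stock lies in an open interval $X$. Player $i$ extracts at a rate $u^i$ in an open interval $I_i$, so only interior equilibria are considered. The dynamics is $\dot x=-U$, with $U=\sum_ju^j$. The payoff of player $i$ in the subgame $(t,x)$ is
\[
\int_t^Te^{-r_i(s-t)}L^i(u^i(s))\,ds+e^{-r_i(T-t)}B^i(x(T)).
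\]
Here $r_i\ge 0$, the function $L^i$ is $C^\infty$ with $L^i_u>0>L^i_{uu}$, and $B^i$ is $C^2$ with $B^i_x(X)\subseteq L^i_u(I_i)$. The risk tolerance and the terminal strategy are
\[
E_i=-L^i_u/L^i_{uu}>0,\qquad \varphi^i=(L^i_u)^{-1}\circ B^i_x .
\]
A profile of $C^1$ feedbacks $u^i:[0,T]\times X\to I_i$ is \emph{admissible} if the stock stays in $X$ from every initial condition. It is an MPNE if no unilateral admissible deviation is profitable in any subgame.

We use the characterization in \cite{RZ98} and \cite[Appendix A]{RZ24}: \emph{an admissible profile is an MPNE if and only if}
\begin{equation}\label{nash}
u^i_t-Uu^i_x+E_i(u^i)\sum_{j\ne i}u^j_x=-r_iE_i(u^i),\qquad u^i(T,x)=\varphi^i(x),\qquad i=1,\dots,N.
\end{equation}
We recall the reason. At an MPNE the payoff $J^i(t,x)$ is $C^1$ and satisfies the Hamilton--Jacobi--Bellman equation, whose first order condition is $J^i_x=L^i_u(u^i)$. Differentiating that equation in $x$ gives \eqref{nash}. Conversely, if \eqref{nash} holds, then
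\begin{equation}\label{value}
J^i(t,x)=e^{-r_i(T-t)}B^i(x)+\int_t^Te^{-r_i(s-t)}\big(L^i-UL^i_u\big)(u(s,x))\,ds
\end{equation}
satisfies $J^i_x=L^i_u(u^i)$. By concavity it solves the Hamilton--Jacobi--Bellman equation, and the verification theorem applies.

\section{Which oligopolies obey a Hotelling rule?}\label{sec:hotelling}

In a monopoly with payoff $\ell(u)$, dynamics $f(u)$ and discount rate $\rho$, the costate is a function of the control, and it grows at the rate $\rho$ along $\dot x=f$. We ask when the oligopoly has a rent of this kind that does not depend on the bequests.

\begin{definition}
A \emph{Hotelling rule} consists of a smooth function $p>0$ on $\prod_iI_i$ with $p_{u^i}<0$ for all $i$, a function $f$, and a constant $\rho$, such that
\[
\p_t\,p(u)+f(u)\,\p_x\,p(u)=\rho\,p(u)
\]
holds identically in $(u,u_x)$ when $u_t$ is given by \eqref{nash}.
\end{definition}

For a positive vector $w\in\R^N$, put
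\[
\Lambda(z;w)=z^{1-N}\prod_{i}(z-w_i),\qquad h(z;w)=z\frac{\Lambda_z}{\Lambda}=1+\sum_i\frac{w_i}{z-w_i}.
\]
The function $h$ has negative derivative between its poles, with $h(-\infty)=1$ and $h(0)=1-N$. So it has exactly one negative zero, $z_0(w)$.

\begin{theorem}\label{th:hotelling}
Let all $r_i$ be positive, and let $r_1=r_2$ if $N=2$. The oligopoly has a Hotelling rule if and only if there is a constant $k$ such that $E_i'\equiv k$ for every $i$ and $kr_1=\dots=kr_N$.
\end{theorem}

\begin{proof}
Put $l_i=-\p_{u^i}\log p>0$, $z=-U-f$ and $G=\sum_iE_il_i$. Comparing the coefficients of $u^i_x$ and the constant terms, the rule is equivalent to
\begin{equation}\label{alg}
(E_i-z)\,l_i=G\quad(i=1,\dots,N),\qquad \sum_ir_iE_il_i=\rho .
\end{equation}

For sufficiency, take $z=z_0(E)$ and $l_i=1/(E_i-z)$, so that $G=1$. If $k\ne0$, these $l_i$ come from $p=|\Lambda(z_0(E);E)|^{-1/k}$, because $z_0$ is a critical point of $\Lambda$. Then $\rho$ is the common discount rate. If $k=0$, the $l_i$ and $E_i$ are constants, and $p=\exp(-\sum_il_iu^i)$ works.

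For necessity, \eqref{alg} shows that the numbers $E_i/(E_i-z)=E_il_i/G$ are positive and add up to one. Hence $z=z_0(E)$. The vector field $Y=\sum_ir_iE_i\p_{u^i}$ commutes with each $E_i\p_{u^i}$, and $Y\log p=-\rho$. Therefore $Y$ annihilates each $E_il_i$. It then annihilates $G$, each $E_i/z$, and each $E_i/E_j$. The last fact reads
\[
r_iE_i'(u^i)=r_jE_j'(u^j).
\]
Since the variables are separated, each $E_i'$ is a constant $k_i$, and $r_ik_i$ does not depend on $i$. This finishes the proof if the $k_i$ vanish or if $N=2$.

Let $N\ge3$ and let all $k_i$ be nonzero. The form $\omega=\sum_idu^i/(E_i-z)$ is a multiple of $dp$, so $\omega\wedge d\omega=0$. We have
\[
d\omega=dz\wedge\sum_i\frac{du^i}{(E_i-z)^2}.
\]
Differentiating $h(z;E)=0$ shows that $dz$ is a nonzero multiple of $\sum_ik_i\,du^i/(E_i-z)^2$. Multiplying the $i$th components of the three forms by $(E_i-z)^2$, we find that the vectors $(E_i)_i$, $(k_i)_i$ and $\one=(1,\dots,1)$ are linearly dependent at every $u$. If, say, $k_1\ne k_2$, then $E_3(u^3)$ is determined by $E_1(u^1)$ and $E_2(u^2)$. This is impossible, as $k_3\neq0$. So the $k_i$ are equal.
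\end{proof}

At a symmetric profile of identical players, $z_0=-(N-1)E_1$. Thus $f=-Nu+(N-1)E_1$, which is the fictitious dynamics of \cite{RZ24}. The other zeros of $h$ supply the rents that an asymmetric oligopoly needs.

\section{Construction of the fictitious objective}\label{sec:construction}

Throughout this section we assume the following.
\begin{itemize}
\item[(H1)] $r_i=r\ge0$ and $E_i(u)=e_i+ku$, with $k\ne0$ and $I_i=\{u:e_i+ku>0\}$.
\item[(H2)] $E_1(\varphi^1(x))<\dots<E_N(\varphi^N(x))$ for every $x\in X$.
\end{itemize}
When the players have the same $L$, (H2) says, after relabeling, that no two marginal bequests are ever equal.

\subsection{The $N$ rents}
Put $\gamma=1/k$ and change variables to
\begin{equation}\label{change}
\tau=\int_0^{T-t}e^{rks}\,ds,\qquad y=x+\gamma(T-t)\sum_ie_i,\qquad w_i=e^{-rk(T-t)}E_i(u^i).
\end{equation}
Let $D$ be the image of $[0,T]\times X$ in the $(\tau,y)$ plane. For vectors $v$ and $w$, we write $V=\sum_iv_i$ and $W=\sum_iw_i$. By the chain rule, \eqref{nash} becomes
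\begin{equation}\label{system}
\p_\tau w_i+(\gamma W+w_i)\,\p_yw_i-w_i\,\p_yW=0,\qquad w_i(0,y)=w^\circ_i(y):=E_i(\varphi^i(y)).
\end{equation}
Adding the equations gives
\begin{equation}\label{q}
\p_\tau W+\p_y\,q(w)=0,\qquad q(w)=\tfrac12\Big((\gamma-1)W^2+\sum_iw_i^2\Big).
\end{equation}

The characteristic speeds of \eqref{system} are $c_a=\gamma W+z_a$, for $a=0,\dots,N-1$, where $z_0\le\dots\le z_{N-1}$ are the eigenvalues of $\diag(w)-w\one^\top$. This matrix is similar to the symmetric matrix $\diag(w)-\sqrt w\sqrt w^{\top}$, so the $z_a$ are real and locally Lipschitz. Its characteristic polynomial is $h(z;w)\prod_i(z-w_i)$. An \emph{$a$-characteristic} is a solution of $dy/d\tau=c_a(w(\tau,y))$. These curves are the paths of the $N$ fictitious dynamics.

\begin{definition}\label{def:regular}
An MPNE is \emph{regular} if every characteristic can be continued inside $D$ over the whole time interval.
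\end{definition}

Regularity holds if $X=\R$ and the strategies grow at most linearly. It also holds if $X=(0,\infty)$, all $e_i=0$ and $|u^i|\le Cx$.

On the cone $\C=\{0<w_1<\dots<w_N\}$ we have $z_0<0$ and $w_a<z_a<w_{a+1}$ for $a\geq1$. Define
\[
R_a(w)=\log|\Lambda(z_a;w)|,\qquad R^\circ_a=R_a\circ w^\circ .
\]
On the upper half plane $\HH$, with arguments in $(0,\pi)$, let
\[
\psi_w(z)=\sum_i\log(z-w_i)-(N-1)\log z .
\]

\begin{lemma}\label{lem:R}
\begin{enumerate}
\item[(i)] The map $R=(R_0,\dots,R_{N-1})$ is an analytic diffeomorphism of $\C$ onto the half space $\{R_0>R_{N-1}\}$.
\item[(ii)] For $C^1$ functions with values in $\C$, the equations \eqref{system} are equivalent to $\p_\tau R_a+c_a\p_yR_a=0$ for all $a$. A regular MPNE takes its values in $\C$.
\item[(iii)] Let $\p_a=\p/\p R_a$ in the coordinates $R$. Then $\alpha_a:=\p_aW>0$ and $\p_aq=c_a\alpha_a$.
\item[(iv)] For $w\in\C$, the function $\psi_w$ maps $\HH$ conformally onto the domain $\Omega_w$ obtained from the strip $0<\im\zeta<N\pi$ by removing the slits
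\[
\{\sigma+\ii\pi:\sigma\ge R_0(w)\}\quad(a=0),\qquad\{\sigma+\ii(N-a)\pi:\sigma\le R_a(w)\}\quad(a\ge1).
\]
\end{enumerate}
\end{lemma}

By (ii), the \emph{rent} $p_a=e^{-r(T-t)}e^{-\gamma R_a}$ grows at the rate $r$ along the $a$-characteristics. The \emph{terminal rents} $e^{-\gamma R_a^\circ(x)}$ are known from the bequests.

\subsection{The kernels}
Let $Z_w=\psi_w^{-1}$. Thus $Z_w(\zeta)$ is a specified root of the algebraic equation $\Lambda(z;w)=e^\zeta$. Slits $0$ and $N-1$ lie on the same line. To keep them apart, put
\[
\Sigma_0(v)=(R_{N-1}(v),\infty),\qquad\Sigma_{N-1}(v)=(-\infty,R_0(v)),\qquad\Sigma_a(v)=\R\ \text{ otherwise}.
\]
For $v,w\in\C$, consider the points on the line of slit $a$ whose real part $\sigma$ belongs to $\Sigma_a(v)$ and lies between $R_a(v)$ and $R_a(w)$. Let $\Gamma_a$ be this segment, traversed from left to right along its upper side and back along its lower side. Using boundary values on each side, define
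\begin{equation}\label{kernel}
K_a(v,w)=-\frac1{\pi\gamma}\,\im\int_{\Gamma_a}\Big(\frac{Z_v}{Z_w}\Big)^{\gamma}dZ_v .
\end{equation}
These kernels depend only on $N$ and $\gamma$. With $\delta_a=R_a(v)-R_a(w)$, put
\[
K^+=\sum_{a:\,\delta_a>0}K_a,\qquad K^-=-\sum_{a:\,\delta_a<0}K_a .
\]
For $a\in\{0,N-1\}$, let $\mathcal O_a$ be the set of pairs with $R_{N-1}(v)<R_0(w)$ and $R_{N-1}(w)<R_0(v)$. For the other $a$, let $\mathcal O_a=\C\times\C$. Each $\mathcal O_a$ is open and contains the set $\{\delta_a=0\}$.

For a function $\Psi(v)$, write $s_a[\Psi]=\p_a\Psi/\alpha_a$. Tsarev's linear equations \cite{Tsarev} are
\begin{equation}\label{tsarev}
\p_b\,s_a[\Psi]=\frac{\p_bc_a}{c_b-c_a}\big(s_b[\Psi]-s_a[\Psi]\big),\qquad a\ne b .
\end{equation}
They hold for $V$ and $q$, since $s_a[V]=1$ and $s_a[q]=c_a$.

\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(i)] $\sum_aK_a(v,w)=V-W$.
\item[(ii)] For fixed $v$, the function $K_a(v,\cdot)$ is continuous. There is a continuous function $F_a(v,\cdot)$ such that the form
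\[
\omega_a=K_a(v,w)\,dy-F_a(v,w)\,d\tau
\]
is locally exact for every $\C$-valued $C^1$ solution $w(\tau,y)$ of the equations \eqref{system}. Both $K_a$ and $F_a$ vanish when $\delta_a=0$, and $\sum_aF_a=q(v)-q(w)$.
\item[(iii)] On $\mathcal O_a$ we have $K_a=\delta_a\kappa_a$, where $\kappa_a$ is analytic and is positive when $\delta_a=0$. Moreover, $F_a-c_a(w)K_a=O(\delta_a^2)$ locally uniformly there, and $K_a(\cdot,w)$ satisfies \eqref{tsarev}.
\item[(iv)] $K^+\ge0$ and $K^-\ge0$ on all of $\C\times\C$.
\end{enumerate}
\end{lemma}

\subsection{General bequests}
Fix $y_*\in X$. For $v\in\C$ and $\xi=(\xi_0,\dots,\xi_{N-1})\in X^N$, define
\begin{equation}\label{P}
P(v,\xi;\tau,y)=(y-y_*)V-\tau q(v)-\sum_a\int_{y_*}^{\xi_a}K_a(v,w^\circ(\eta))\,d\eta .
\end{equation}
By Lemma \ref{lem:K}(i), a change of $y_*$ only adds a constant to $P$.

Suppose that $w$ is a $\C$-valued solution of \eqref{system} on $D$. Since $D$ is simply connected, each $\omega_a$ is exact. By \eqref{q}, the form $W\,dy-q(w)\,d\tau$ has a primitive $S$ that vanishes at $(0,y_*)$. The $a$th integral in \eqref{P} is the integral of $\omega_a$ from $(0,y_*)$ to $(0,\xi_a)$. We route it through $(\tau,y)$ and use the formulas for $\sum_aK_a$ and $\sum_aF_a$. This gives the basic identity
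\begin{equation}\label{identity}
P(v,\xi;\tau,y)=S(\tau,y)-\sum_a\int_{(\tau,y)}^{(0,\xi_a)}\omega_a .
\end{equation}

Let $\Xi$ be the set of $\xi\in X^N$ such that
\[
R^\circ_{N-1}(\xi_{N-1})<R^\circ_0(\eta)\quad\text{and}\quad R^\circ_{N-1}(\eta)<R^\circ_0(\xi_0)
\]
for every $\eta$ in the closed interval with endpoints $\xi_{N-1}$ and $\xi_0$. This set is open and contains the diagonal. For $\xi\in\Xi$, Lemma \ref{lem:R}(i) gives a unique $v(\xi)\in\C$ with $R_a(v(\xi))=R_a^\circ(\xi_a)$ for all $a$.

Near a given point of $\Xi$, we may take $y_*$ equal to its coordinate $\xi_0$. For $v$ near $v(\xi)$, the $a$th integral in \eqref{P} then involves only pairs in $\mathcal O_a$. Hence $P$ is analytic in $v$ there and satisfies \eqref{tsarev}. The functions
\[
H_a(\xi;\tau,y)=s_a\big[P(\cdot,\xi;\tau,y)\big]\big(v(\xi)\big)
\]
are $C^1$, with $\p_yH_a=1$ and $\p_\tau H_a=-c_a(v(\xi))$. The first order conditions $H=0$ are $N$ equations in the $N$ unknowns $\xi_a$, and they involve only the primitives of the game.

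\begin{definition}
A \emph{branch} is a continuous map $\xi:D\to\Xi$ with $\xi(0,y)=y\one$, along which $H=0$ and $\det H_\xi\ne0$.
\end{definition}

\begin{theorem}\label{th:general}
Assume {\rm(H1)} and {\rm(H2)}.
\begin{enumerate}
\item[(a)] There is at most one branch. If it exists, then $w=v(\xi(\tau,y))$ is a $C^1$ solution of \eqref{system}. The corresponding profile is an MPNE provided that it keeps the stock in $X$.
\item[(b)] Every regular MPNE is obtained from a branch in this way. In particular, there is at most one regular MPNE.
\end{enumerate}
\end{theorem}

\begin{proof}
We first show that $H_\xi$ is diagonal wherever $H=0$. For $b\ne a$,
\[
\frac{\p H_a}{\p\xi_b}=(R_b^\circ)'(\xi_b)\;\p_b\,s_a[P]-s_a\big[K_b(\cdot,w^\circ(\xi_b))\big]\qquad\text{at }v=v(\xi).
\]
By \eqref{tsarev}, the first term is a multiple of $H_b-H_a=0$. The second term is zero because $K_b(\cdot,w^\circ(\xi_b))$ vanishes on the hyperplane $R_b=R_b^\circ(\xi_b)$, to which $\p_a$ is tangent. Write $H_\xi=-\diag(d_a)$. Every $C^1$ solution $\xi(\tau,y)$ of $H=0$ then satisfies
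\begin{equation}\label{da}
d_a\,\p_y\xi_a=1,\qquad d_a\,\p_\tau\xi_a=-c_a .
\end{equation}

(a) By the implicit function theorem, a branch is $C^1$, and two branches agree on an open and closed subset of $D$. They agree at $\tau=0$, so they coincide. By \eqref{da}, $\p_\tau\xi_a+c_a\p_y\xi_a=0$. The same equation holds for $R_a(w)=R_a^\circ(\xi_a)$, and Lemma \ref{lem:R}(ii) gives \eqref{system}.

(b) Let $w$ be a regular MPNE, and let $\xi_a(\tau,y)$ be the position at time $0$ of the $a$-characteristic through $(\tau,y)$. This function is $C^1$, and $R_a(w(\tau,y))=R_a^\circ(\xi_a)$.

Since $c_0<c_{N-1}$, we have $\xi_{N-1}\le\xi_0$. For $\eta\in[\xi_{N-1},\xi_0]$, the $0$-characteristic from $(0,\eta)$ is weakly to the left of $y$ at time $\tau$. So it meets the $(N-1)$-characteristic through $(\tau,y)$. At the meeting point, $R_{N-1}<R_0$ reads $R^\circ_{N-1}(\xi_{N-1})<R^\circ_0(\eta)$. Exchanging the two families gives the other inequality. Thus $\xi\in\Xi$ and $w(\tau,y)=v(\xi)$.

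In \eqref{identity}, integrate $\omega_a$ along the $a$-characteristic through $(\tau,y)$. On this curve $\omega_a=(c_aK_a-F_a)\,d\tau$, and $\delta_a$ has the constant value $R_a(v)-R_a(w(\tau,y))$. By Lemma \ref{lem:K}(iii),
\[
P(v,\xi;\tau,y)=S(\tau,y)+O\big(|v-w(\tau,y)|^2\big).
\]
Hence $H=0$, and \eqref{da} shows that every $d_a$ is nonzero.
\end{proof}

At $\tau=0$ and $\xi=y\one$, taking $y_*=y$ gives $H=0$, and Lemma \ref{lem:K}(i) gives $d_a=1$. So the equations can always be solved near each point of the terminal line.

\subsection{Decreasing rents}
A monopolist's terminal rent decreases with the stock when the bequest is concave. We now ask the same of the $N$ rents.
\begin{itemize}
\item[(H3)] Each terminal rent $e^{-\gamma R_a^\circ(x)}$ is strictly decreasing in $x$.
\end{itemize}
Note that $R_a(\nu w)=R_a(w)+\log\nu$ for $\nu>0$. So (H2) and (H3) hold for a common isoelastic payoff and bequests $b_iB$, with $b_1>\dots>b_N>0$ and $B$ strictly concave, because $w^\circ(x)$ then moves outward along a ray.

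Under (H3), define an open set of profiles and a cost on it by
\begin{gather}
\mathcal V=\{v\in\C:R_a(v)\in R_a^\circ(X)\text{ for all }a\},\qquad\xi_a(v)=(R_a^\circ)^{-1}(R_a(v)),\notag\\
\Phi(v)=y_*V+\sum_a\int_{y_*}^{\xi_a(v)}K_a(v,w^\circ(\eta))\,d\eta .\label{Phi}
\end{gather}
Neither depends on the subgame, the horizon or the discount rate.

\begin{theorem}\label{th:max}
Assume {\rm(H1)--(H3)}, and let
\[
M(v;\tau,y)=\gamma\big(yV-\tau q(v)-\Phi(v)\big),\qquad v\in\mathcal V .
\]
\begin{enumerate}
\item[(a)] If $w$ is a regular MPNE, written in the variables \eqref{change}, then for every $(\tau,y)\in D$ the profile $w(\tau,y)$ is the unique global maximizer of $M(\cdot\,;\tau,y)$ on $\mathcal V$.
\item[(b)] Suppose that the terminal rents have negative derivatives. Then $\Phi$ is $C^2$. Every continuous family of maximizers over $D$ with nonsingular Hessians solves \eqref{system}, and it is an MPNE provided that it keeps the stock in $X$.
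\end{enumerate}
\end{theorem}

\begin{proof}
Note that $M(v;\tau,y)=\gamma P(v,\xi(v);\tau,y)$.

(a) Characteristics of the same family do not cross, and they carry $R_a$. So $w(\tau,y)\in\mathcal V$, and $\gamma R_a(w(\tau,\cdot))$ is strictly increasing. Fix $v\in\mathcal V$, and let $y_a$ be the position at time $\tau$ of the $a$-characteristic from $(0,\xi_a(v))$. Along this curve $\delta_a=0$, so $\omega_a=0$. In \eqref{identity}, go from $(\tau,y)$ to $(\tau,y_a)$ at fixed time and then follow the characteristic. We obtain
\[
M(v;\tau,y)=\gamma S(\tau,y)-\gamma\sum_a\int_y^{y_a}K_a(v,w(\tau,\eta))\,d\eta .
\]
If $\gamma>0$, then $R_a(v)-R_a(w(\tau,\eta))$ has the sign of $y_a-\eta$. Therefore
\begin{equation}\label{gap}
\gamma S(\tau,y)-M(v;\tau,y)=|\gamma|\int_{\eta>y}K^+(v,w(\tau,\eta))\,d\eta+|\gamma|\int_{\eta<y}K^-(v,w(\tau,\eta))\,d\eta .
\end{equation}
If $\gamma<0$, the same formula holds with $K^+$ and $K^-$ exchanged. By Lemma \ref{lem:K}(iv), the right side is nonnegative. It vanishes at $v=w(\tau,y)$, where every $y_a$ equals $y$.

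If $v\ne w(\tau,y)$, then some $y_a$ differs from $y$. Suppose that $\bar y=\max_ay_a>y$; the case $\min_a y_a<y$ is symmetric. For $\eta$ slightly below $\bar y$, the integrand in \eqref{gap} is the sum of $|\delta_a|\kappa_a$ over the indices with $y_a=\bar y$. This is positive by Lemma \ref{lem:K}(iii). So the maximizer is unique.

(b) First we check that $\xi(v)\in\Xi$ for every $v\in\mathcal V$. Let $\eta$ lie between $\xi_{N-1}(v)$ and $\xi_0(v)$. The functions $R_a^\circ$ are all monotone in the same direction, so one of the following chains holds:
\[
R_{N-1}(v)\le R^\circ_{N-1}(\eta)<R^\circ_0(\eta)\le R_0(v),\qquad R^\circ_{N-1}(\eta)\le R_{N-1}(v)<R_0(v)\le R^\circ_0(\eta).
\]
Either chain gives both required inequalities.

The map $v\mapsto\xi(v)$ is now a $C^1$ diffeomorphism onto its image. Each integrand in \eqref{Phi} vanishes at its upper limit, so $\p_aM=\gamma\alpha_aH_a(\xi(v);\tau,y)$. Thus $M$ is $C^2$, and at a critical point its Hessian is nonsingular exactly when $H_\xi$ is. At $\tau=0$, formula \eqref{gap} holds with $w=w^\circ$ by Lemma \ref{lem:K}(i) alone, so the maximizer is $w^\circ(y)$. The given family therefore defines a branch, and Theorem \ref{th:general}(a) applies.
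\end{proof}

With $e_i=0$ and $r=0$ we have $w=ku$, and $M$ is the function \eqref{intro}.

\begin{remark}
These equilibria lie outside the reach of the one-stock construction of \cite{RZ24}. Let $r=0$, and let the terminal rents have negative derivatives. Along a regular MPNE, $\p_yR_a\ne0$ and $\p_\tau R_a=-c_a\p_yR_a$, with distinct $c_a$. So $(t,x)\mapsto u$ has rank two, and the profiles do not lie on a curve.
\end{remark}

\section{Applications}\label{sec:applications}

In this section $X=(0,\infty)$ and $r_i=r\ge0$. Every player has the payoff $u^{1-\gamma}/(1-\gamma)$ with $\gamma>0$, read as $\log u$ if $\gamma=1$. Then $y=x$ and $u^i=\gamma(1+rk\tau)w_i$. We assume $\gamma>(N-1)/N$, which says that $q$ is positive definite.

\subsection{Logarithmic bequests}
Here an objective of the form $M$ is elementary, and it can be verified directly.

\begin{proposition}
Let $B^i=b_i\log x$ with arbitrary $b_i>0$, and put $\beta_i=b_i\gamma^\gamma$. For every horizon, the unique maximizer on $[0,\infty)^N$ of
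\[
yV-\tau q(v)-\frac1{1+\gamma}\sum_i\beta_iv_i^{1+\gamma}
\]
defines an MPNE.
\end{proposition}

\begin{proof}
The function is strictly concave and tends to $-\infty$, so it has a unique maximizer $w$, and $w\neq0$. Put $\nu=(\gamma-1)\tau$ and $\theta=y-\nu W$. The $i$th partial derivative at $w$ is $\theta-\tau w_i-\beta_iw_i^\gamma$. It vanishes at some positive coordinate, so $\theta>0$ and no coordinate can be zero. Hence
\begin{equation}\label{foc}
\tau w_i+\beta_iw_i^\gamma=\theta\qquad\text{for all }i .
\end{equation}
So $w$ is smooth and has the required value at $\tau=0$.

Let $m_i=\tau+\gamma\beta_iw_i^{\gamma-1}$. From \eqref{foc},
\[
m_i\,\p_yw_i=1-\nu W_y,\qquad m_i\,\p_\tau w_i=-w_i-(\gamma-1)W-\nu W_\tau,\qquad m_iw_i=\gamma\theta-\nu w_i .
\]
Denote by $n_i$ the left side of the $i$th equation in \eqref{system}. Then
\[
m_in_i=W-\gamma\theta W_y-\nu(W_\tau+\gamma WW_y).
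\]
Multiplying the first relation by $w_i$ and summing gives $W-\gamma\theta W_y=\nu\big(WW_y-\sum_jw_j\p_yw_j\big)$. Thus $m_in_i+\nu\sum_jn_j=0$. The matrix of this linear system is minus the Hessian of the objective, so $n=0$.

It remains to check that the stock stays positive. From \eqref{foc}, $yW\ge\sum_i\beta_iw_i^{1+\gamma}$, so $W\le Cy^{1/\gamma}$. This suffices if $\gamma\le1$. If $\gamma>1$, then $L^i<0$, and \eqref{value} gives $e^{-rt}J^i\le e^{-rT}b_i\log x$. Along a path, $e^{-rt}J^i$ has derivative $-e^{-rt}L^i>0$. So the stock is bounded away from zero.
\end{proof}

\subsection{Duopoly}
For two players we obtain existence with general bequests. The proof uses the classical gradient estimate of Lax \cite{Lax}.

\begin{proposition}\label{prop:duopoly}
Let $N=2$. Assume {\rm(H2)}, {\rm(H3)} and $\varphi^i(x)\le Cx$. Then for every horizon there is a unique regular MPNE, and it is the maximizer of $M$.
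\end{proposition}

\begin{proof}
The functions $\mu_0=e^{R_0}=(\sqrt{w_1}+\sqrt{w_2})^2$ and $\mu_1=e^{R_1}=(\sqrt{w_2}-\sqrt{w_1})^2$ are increasing in $y$ at $\tau=0$. Their speeds satisfy
\[
4c_0=(2\gamma-1)\mu_0+(2\gamma+1)\mu_1,\qquad4c_1=(2\gamma+1)\mu_0+(2\gamma-1)\mu_1,
\]
so both are positive. Let $\chi_n:\R\to[1/(2n),2n]$ be smooth and nondecreasing, constant near $\pm\infty$, equal to the identity on $[1/n,n]$, and such that $\chi_n(y)\le y$ for $y\ge1/n$.

Take the data $w^\circ\circ\chi_n$ on $\R$. A strictly hyperbolic system with such data has a local $C^1$ solution, which is unique on domains of determinacy. The solution continues as long as its values stay in a compact subset of $\C$ and its gradient stays bounded \cite{Li}. The $\mu_a$ keep their initial ranges. Also, $\mu_0-\mu_1$ stays above its initial minimum, because $\xi_1\le\xi_0$ and the data are nondecreasing. Along an $a$-characteristic,
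\[
G_a=(\mu_0-\mu_1)^{\gamma+1/2}\,\p_y\mu_a\qquad\text{satisfies}\qquad\frac{dG_a}{d\tau}=-\frac{2\gamma-1}4\,(\p_y\mu_a)\,G_a .
\]
So $G_a$ is nonnegative and nonincreasing, and the solution is global.

As the speeds are positive, $\mu_0(\tau,y)\le\mu_0(0,y)$. Hence $W$, $c_0$ and $c_1$ are at most $C'y$ for $y\ge1/n$, with $C'$ independent of $n$. The region $e^{C'\tau}/n\le y\le n$ is therefore determined by the data on $[1/n,n]$. As $n\to\infty$, the solutions patch together into a solution on $y>0$ with $W\le C'y$. It is admissible and regular, and Theorems \ref{th:general} and \ref{th:max} apply.
\end{proof}

\subsection{Long horizons}
Since the maximum is global, the equilibrium can be compared with any trial profile. This identifies the stationary strategies that long games select.

\begin{proposition}
Let $r>0$ and $B^i=b_iB$, where $b_1>\dots>b_N>0$ and $B$ is strictly concave with $B'(0+)=\infty$. If regular MPNE exist along a sequence of horizons $T\to\infty$, then along that sequence
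\[
u^i(t,x)\longrightarrow\frac{rx}{1+N(\gamma-1)}\qquad\text{for all }i,\ t,\ x.
\]
\end{proposition}

\begin{proof}
We have $w^\circ(\eta)=\vartheta(\eta)\bar w$, where $\bar w\in\C$ and $\vartheta$ increases from $\vartheta(0+)=0$. Up to an additive constant,
\[
\Phi(v)=\int_0^\infty K^+(v,w^\circ(\eta))\,d\eta\ge0 .
\]
Fix $v\in\C$. The function $\nu\mapsto K^+(v,\nu\bar w)$ is continuous, equals $V-\nu\sum_i\bar w_i$ for small $\nu$, and vanishes for large $\nu$. Also, $K^+$ is homogeneous of degree one in $(v,w)$. So $v/\tau\in\mathcal V$ for large $\tau$, and
\[
\tau\,\Phi(v/\tau)=\int_0^\infty K^+(v,\tau\vartheta(\eta)\bar w)\,d\eta\longrightarrow0 .
\]
Put $\tilde w=\tau w(\tau,y)$. Comparing $w(\tau,y)$ with $v/\tau$ in Theorem \ref{th:max}(a) gives
\[
y\tilde W-q(\tilde w)\ge yV-q(v)-o(1).
\]
The strictly concave quadratic $yV-q(v)$ is maximized at $y\one/(1+N(\gamma-1))$, which lies in the closure of $\C$. Hence $\tilde w$ converges to that point. The claim follows from $u^i=\gamma(1+rk\tau)w_i$.
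\end{proof}

\section{Conclusion}\label{sec:conclusion}

Under (H1) and (H2), an asymmetric resource oligopoly carries $N$ Hotelling rents, and its regular Markov equilibrium is found from finitely many explicit equations. When the terminal rents decrease with the stock, the equilibrium maximizes an objective of the kind that Slade found for linear Cournot markets. The stock plays the role of the demand intercept, the remaining time sets the slope, and the bequests determine the cost.

The maximization is over current extraction rates, one subgame at a time. It is not a control problem with a single stock. Our formulas do not cover externalities, $k=0$, bequests that violate (H2), or discontinuous strategies. Outside the two families of Section \ref{sec:applications}, we do not claim that a smooth equilibrium exists for every horizon.

\appendix
\section{Technical results}\label{app}

\subsection{Proof of Lemma \ref{lem:R}}

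(i) The Jacobian $\p R_a/\p w_i=1/(w_i-z_a)$ is a Cauchy matrix, so it is invertible. We have $e^{R_0}=\min_{z<0}|\Lambda|$ and $e^{R_a}=\max_{[w_a,w_{a+1}]}|\Lambda|$ for $a\ge1$. On $(w_{N-1},w_N)$, $|\Lambda|=(w_N-z)\prod_{i<N}(1-w_i/z)$. Expanding the product for $z<0$, and evaluating at $z=-w_N$, we obtain
\[
e^{R_{N-1}}<w_N<W<e^{R_0}\le2^Nw_N .
\]
So $R$ maps $\C$ into the half space. A proper local diffeomorphism between connected manifolds is a covering, so it suffices to prove properness.

Take a sequence along which $R(w)$ stays in a compact subset of the half space. Then $w_N$ is bounded above and away from zero, and we may assume that $w$ converges. Suppose that $w_j\to0$, with $j$ maximal. At $z=\pm\sqrt{w_j}$,
\[
|\Lambda(z;w)|=(1+o(1))\,|z|^{j+1-N}\prod_{i>j}w_i .
\]
This forces $R_j\to\infty$ if $j\le N-2$, and $R_0-R_{N-1}\to0$ if $j=N-1$. Both are excluded, so the limit is positive. If $w_{a+1}-w_a\to0$, then $R_a\to-\infty$, which is also excluded. Hence the limit is in $\C$.

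(ii) Since $h(z_a)=0$, every $C^1$ function $w$ satisfies
\[
\p_\tau R_a+c_a\p_yR_a=\sum_i\frac{\p_\tau w_i+(\gamma W+w_i)\p_yw_i-w_i\p_yW}{w_i-z_a}.
\]
This gives the equivalence. For $a\ge1$, extend $e^{R_a}$ continuously to all positive $w$, as the maximum of $|\Lambda|$ between the $a$th and $(a+1)$th smallest coordinates. It is positive exactly when these coordinates differ. In that case $z_a$ is a simple zero of $h$, and the identity above still holds. So along an $a$-characteristic, $e^{R_a}$ is continuous, and it is locally constant where it is positive. For a regular MPNE every characteristic reaches $\tau=0$, where $e^{R_a}>0$ by (H2). Hence the coordinates never meet, and $w$ stays in $\C$.

(iii) At fixed $z$, we have $\p_a\psi_w(z)=-\sum_i\p_aw_i/(z-w_i)$. This rational function equals $1$ at $z_a$ and $0$ at the other $z_b$. These conditions determine it, so
\[
\p_a\psi_w(z)=\frac{h(z)}{(z-z_a)\,h'(z_a)} .
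\]
Expansion at infinity gives $\alpha_a=-1/h'(z_a)>0$. The residue at $w_i$ gives $\p_aw_i=\alpha_aw_i/(w_i-z_a)$. Hence $\sum_iw_i\p_aw_i=\alpha_a(W+z_a)$, and $\p_aq=c_a\alpha_a$.

We record two consequences for later use. Let $Z$ be a simple root of $\Lambda(Z;w)=e^\zeta$, with $\zeta$ fixed. Differentiating this equation and $h(z_a)=0$, and using $h=z\psi_w'$, gives the Loewner equations
\begin{equation}\label{loewner}
\p_aZ=\frac{\alpha_aZ}{Z-z_a},\qquad\p_bz_a=\frac{\alpha_bz_a}{z_a-z_b}\quad(b\ne a).
\end{equation}

(iv) The variable $\log z$ ranges over a convex strip, on which $d\psi_w/d\log z=h$ has negative imaginary part. Integrating along segments shows that $\psi_w$ is injective. On the real axis, $\im\psi_w$ equals $0$ on $(w_N,\infty)$, $(N-a)\pi$ on $(w_a,w_{a+1})$, $N\pi$ on $(0,w_1)$, and $\pi$ on $(-\infty,0)$. The intervals $(w_N,\infty)$ and $(0,w_1)$ are mapped onto the two edges of the strip. On $(w_a,w_{a+1})$, $\re\psi_w$ rises from $-\infty$ to $R_a$ and returns. On $(-\infty,0)$, it falls from $+\infty$ to $R_0$ and returns. So the boundary of the image consists of the edges and the slits. The image lies in the strip by the maximum principle, and $\Omega_w$ is connected because $R_{N-1}<R_0$. Hence the image is $\Omega_w$. \qed

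\subsection{Proof of Lemma \ref{lem:K}}

On each open substrip $(j-1)\pi<\im\zeta<j\pi$, the function $Z_w(\zeta)$ is a continuous root of the monic polynomial $\prod_i(z-w_i)-e^\zeta z^{N-1}$. It therefore extends to the closed substrip, jointly continuously in $(\zeta,w)$, and it never vanishes.

Write $Z_w^\pm(\sigma)$ for its upper and lower values on the line of slit $a$. Off the slits, these values coincide and lie in $\HH$. On slit $a\ge1$ we have $0<Z_w^+\le z_a\le Z_w^-$. On slit $0$ we have $Z_w^-\le z_0\le Z_w^+<0$. Near the tip, $\p_\sigma Z_w^\pm=O(|\sigma-R_a(w)|^{-1/2})$, so \eqref{kernel} converges.

On $\Omega=\Omega_v\cap\Omega_w$, put
\[
\lambda=\log Z_v-\log Z_w,\qquad\varpi=\gamma^{-1}e^{\gamma\lambda}\,dZ_v .
\]
The positively oriented boundary of $\Omega$ consists of the $\Gamma_a$ and of pieces on which $Z_v$ and $Z_w$ are real with the same sign. On those pieces $\lambda$ and $\varpi$ are real. Inside $\Gamma_a$, one of $Z_v,Z_w$ is positive (if $a\ge1$) or negative (if $a=0$), and the other is not. Checking the four cases gives
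\begin{equation}\label{sign}
\im\lambda\ \text{ has the sign of }-\delta_a\ \text{ inside }\Gamma_a .
\end{equation}

At the left ends of $\Omega$, the pair $(Z_v,Z_w)$ tends to some $(v_i,w_i)$. At the right end with $\pi<\im\zeta<N\pi$, both functions tend to $0$, and their ratio has a positive limit. At all these ends, $Z_v$ and $\lambda$ are convergent power series in a decaying exponential of $\zeta$, so integrals across the ends vanish in the limit. At the remaining end, where $\re\zeta\to\infty$ and $0<\im\zeta<\pi$, there are convergent expansions with real coefficients,
\begin{equation}\label{end}
Z_v=e^\zeta+V+O(e^{-\zeta}),\qquad\lambda=(V-W)e^{-\zeta}+O(e^{-2\zeta}).
\end{equation}

\smallskip
\noindent\emph{Part} (i). By \eqref{end}, $\im\int_\sigma^{\sigma+\ii\pi}\varpi\to\pi(V-W)$ as $\sigma\to\infty$. Cauchy's theorem on $\Omega$ gives $\sum_a\im\int_{\Gamma_a}\varpi+\pi(V-W)=0$, which is the claim.

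\smallskip
\noindent\emph{Part} (ii). Along a solution of \eqref{system}, direct substitution gives $\p_\tau\psi_w+(\gamma W+z)\p_y\psi_w=-W_y\,h(z)$ at fixed $z$. Hence, for fixed $\zeta$ in an open substrip, $Z=Z_w(\zeta)$ satisfies
\[
Z_\tau+(\gamma W+Z)Z_y=ZW_y .
\]
Fix $a$, and let $\epsilon=-1$ if $a=0$ and $\epsilon=1$ otherwise. With principal powers, put
\[
\phi(z)=(\epsilon z)^{-\gamma},\qquad g(z)=-\gamma\int_\epsilon^z\phi,\qquad\Theta(z)=\int_\epsilon^z\frac1\phi .
\]
These functions are real where $\epsilon z>0$. On the opposite half line we take their limits from $\HH$. The equation for $Z$ becomes
\[
\p_\tau\,\phi(Z)+\p_y\big(\gamma W\phi(Z)+g(Z)\big)=0 .
\]
So $\phi(Z)\,dy-(\gamma W\phi(Z)+g(Z))\,d\tau$ is locally exact. By uniform convergence, the same holds for the boundary values $Z_w^\pm(\sigma)$.

For $G\in\{\phi,g\}$, define
\[
I_G(\sigma;w)=-\frac1{\pi\gamma}\im\Big(G(Z_w^+)\,\p_\sigma\Theta(Z_v^+)-G(Z_w^-)\,\p_\sigma\Theta(Z_v^-)\Big).
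\]
Let $\chi(\sigma;w)$ be $1$ if $\sigma$ is strictly between $R_a(v)$ and $R_a(w)$, and $0$ otherwise. Then
\[
K_a=\int_{\Sigma_a(v)}\chi I_\phi\,d\sigma,\qquad\text{and we set}\qquad F_a=\gamma WK_a+\int_{\Sigma_a(v)}\chi I_g\,d\sigma .
\]
Both vanish when $\delta_a=0$.

Fix $\sigma\in\Sigma_a(v)$ with $\sigma\ne R_a(v)$. By linearity, $I_\phi\,dy-(\gamma WI_\phi+I_g)\,d\tau$ is locally exact. The factor $\chi$ is locally constant in $w$, except where $R_a(w)=\sigma$. Near such a $w$, if $\chi=0$, then the point lies on slit $a$ for both $v$ and $w$, or on no slit for both, or is a limit of such cases. In each case $I_G=0$. So $\chi I_G=I_G$ near that $w$, and multiplication by $\chi$ preserves continuity and local exactness. We may now integrate in $\sigma$. Locally in $w$, the integrands have bounded support and are dominated by a multiple of $|\p_\sigma Z_v^+|+|\p_\sigma Z_v^-|$. Thus $K_a$ and $F_a$ are continuous in $w$, and $\omega_a$ is locally exact.

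Put $A(w)=\sum_aF_a(v,w)-q(v)+q(w)$. By part (i) and \eqref{q}, the form $A\,d\tau$ is locally exact along every solution. So $A(w(\tau,y))$ does not depend on $y$. Through each point of $\C$ there is a local solution in which one chosen $R_b$ varies strictly with $y$ and the others are constant, since this only requires solving a scalar equation. Hence $A$ is constant on $\C$, and $A(v)=0$.

\smallskip
\noindent\emph{Part} (iii). For $\sigma\in\Sigma_a(w)$, consider the pair of roots $\{Z_w^+,Z_w^-\}$ if the point is on slit $a$, and the pair $\{Z_w,\overline{Z_w}\}$ if it is not. These roots are simple, except at the tip, where they merge into the root $z_a$ of multiplicity exactly two. The pair thus stays apart from the other roots, and its symmetric analytic functions are analytic in $(\sigma,w)$. Since $\Lambda_{zz}(z_a)\ne0$, the pair has the form $m\pm n\sqrt{\epsilon(R_a(w)-\sigma)}$, with $m$ and $n>0$ analytic.

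Consequently, for $G\in\{\phi,g,\Theta\}$ there is a real analytic function $[G](\sigma;w)$ such that
\[
\sqrt{|R_a(w)-\sigma|}\;[G]=
\begin{cases}
\epsilon\,\big(G(Z_w^-)-G(Z_w^+)\big)&\text{on the slit},\\
2\im G(Z_w)&\text{off the slit}.
\end{cases}
\]
At the tip, $[G]=2nG'(z_a)$.

For $(v,w)\in\mathcal O_a$, the closed segment between the tips lies in $\Sigma_a(v)\cap\Sigma_a(w)$. Its interior is on slit $a$ for exactly one of $v$ and $w$. In both cases,
\begin{equation}\label{product}
I_G=\frac{\epsilon}{2\pi\gamma}\,\sqrt{|R_a(w)-\sigma|}\;[G](\sigma;w)\;\p_\sigma\Big(\sqrt{|R_a(v)-\sigma|}\;[\Theta](\sigma;v)\Big).
\end{equation}
The substitution $\sigma=R_a(w)+\theta\delta_a$ gives, for either sign of $\delta_a$,
\[
\int\chi I_G\,d\sigma=-\frac{\epsilon\,\delta_a}{2\pi\gamma}\int_0^1\sqrt{\frac\theta{1-\theta}}\;[G](\sigma;w)\Big(\tfrac12[\Theta]+(\sigma-R_a(v))\,\p_\sigma[\Theta]\Big)(\sigma;v)\,d\theta .
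\]
Taking $G=\phi$, we get $K_a=\delta_a\kappa_a$ with $\kappa_a$ analytic. At $\delta_a=0$ it is positive, because $-\epsilon\phi'(z_a)/\gamma>0$ and $\Theta'(z_a)>0$. The difference $F_a-c_a(w)K_a$ is given by the same formula, with $[g]-z_a(w)[\phi]$ in place of $[G]$. This factor vanishes at $\sigma=R_a(w)$, since $g'=z\phi'$. So the difference is $O(\delta_a^2)$.

It remains to prove \eqref{tsarev}. Let $Z(v)$ be a simple root of $\Lambda(Z;v)=e^\zeta$. By \eqref{loewner}, $s_a:=s_a[\Theta(Z)]=Z\Theta'(Z)/(Z-z_a)$, and for $b\neq a$,
\[
\frac{\p_bs_a}{s_a}=\frac{\alpha_b}{Z-z_b}\Big(\gamma+\frac{z_a}{z_a-z_b}\Big)=\frac{\p_bc_a}{Z-z_b},\qquad\frac{s_b-s_a}{s_a}=\frac{c_b-c_a}{Z-z_b}.
\]
So $\Theta(Z)$ satisfies \eqref{tsarev}, and so does its derivative in $\zeta$.

If $\delta_a\ne0$, the expression \eqref{product} continues to a single valued function of $\sigma$ on a thin complex loop around the segment. Then $K_a$ is, up to sign, half the integral over that loop, and the loop can be kept fixed as $v$ varies slightly. On the loop, $v$ enters only through $\p_\sigma\big(\Theta(Z')-\Theta(Z'')\big)$, where $Z'$ and $Z''$ are the two simple roots of its pair. By linearity, $K_a(\cdot,w)$ satisfies \eqref{tsarev}. The case $\delta_a=0$ follows by continuity.

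\smallskip
\noindent\emph{Part} (iv). By part (ii), $K^+$ and $K^-$ are continuous in $w$, so we may assume $V\ne W$. By part (i), $K^+-K^-=V-W$.

Suppose that $V>W$. It suffices to prove $K^-\ge0$. Let
\[
Q=\{\zeta\in\Omega:\im\lambda>0\}.
\]
By \eqref{end}, whose coefficients are real, $Q$ does not reach the end at which $Z_v\to\infty$. Since $Z_w$ is an algebraic function of $Z_v$, the set $Z_v(Q)$ is bounded and semialgebraic. So the boundary of $Q$ is a finite union of analytic arcs.

By \eqref{sign}, the positively oriented boundary of $Q$ consists of the $\Gamma_a$ with $\delta_a<0$ and of a chain $\Gamma$ on which $\lambda$ is real. The endpoints of this chain are ends of $\Omega$ or endpoints of those $\Gamma_a$. At all of them $Z_v$ is real. Indeed, an extremity of a segment at which $Z_v$ is not real is a tip of a slit of $w$, and there the two sides of $\Gamma_a$ join each other. Cauchy's theorem and integration by parts therefore give
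\[
\pi K^-=-\im\int_\Gamma\varpi=-\frac1\gamma\int_\Gamma e^{\gamma\lambda}\,d(\im Z_v)=\int_\Gamma(\im Z_v)\,e^{\gamma\lambda}\,d\lambda .
\]
The arcs of $\Gamma$ on $\p\Omega$ have $\im Z_v=0$. Along the other arcs, $\im\lambda$ vanishes and is positive on the left. By the Cauchy--Riemann equations, $\lambda$ is nondecreasing along them. Since $\im Z_v\ge0$, we conclude that $K^-\ge0$.

If $V<W$, use the set $\{\im\lambda<0\}$ instead. Its boundary contains the $\Gamma_a$ with $\delta_a>0$, and $\lambda$ is nonincreasing along the arcs of the remaining chain $\Gamma$ that lie in $\Omega$. The same computation gives $\pi K^+=-\int_\Gamma(\im Z_v)e^{\gamma\lambda}\,d\lambda\ge0$. \qed

\end{document}
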